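\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1.}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\AL}{\mathcal L_\rho}
\newcommand{\KKT}{\mathcal Z^\star}

\title{A Descent Proof of Finite-Gain Convergence\\
for Residual-Controlled Multiplier Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual-Controlled Multiplier Learning (RCML) handles inequality constraints by moving a stored multiplier part of the way toward its projected augmented-Lagrangian value. Its main guarantee, due to \citet{rcml}, is convergence for strongly convex objectives under affine constraints. However, the squared distance used in that proof does not control the stationarity residual, which has to be recovered by a series of asymptotic arguments. We remove these arguments by adding the augmented Lagrangian to the squared distance. With a suitable weight, the iteration is an ordinary descent method for the sum, and convergence follows by telescoping. The proof needs no almost-supermartingale lemma, slow-variation lemma, or invariance principle. It yields the full theorem and more: convexity suffices, constant stepsizes below an explicit threshold are allowed, and the multipliers converge even when they are not unique. The stopped stochastic bound for RCML follows from the same function.
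\end{abstract}

\section{Introduction}
\label{sec:introduction}

Primal--dual methods enforce constraints by updating multipliers alongside the decision variable. In RCML~\citep{rcml}, the primal step uses a projected multiplier, called the pressure, and the stored multiplier follows this pressure with finite gain. The central theorem of that paper (Theorem~5.5) concerns the noise-free iteration, called the backbone, for a smooth strongly convex objective and affine inequalities. With square-summable stepsizes of infinite sum, the primal iterates converge, the residuals vanish, and the multipliers approach the set of Karush--Kuhn--Tucker (KKT) multipliers. No rank condition is placed on the constraints.

The difficulty is stationarity. To first order, the weighted squared distance to a KKT point decreases at a rate that controls the primal error and the multiplier residual $d$, but not the primal gradient $G$. The discretization error, on the other hand, contains $\|G\|^2$. The distance can therefore increase however small the step is, and the limit $G\to0$ requires its own proof.

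We avoid both problems by changing the Lyapunov function. To first order, the augmented Lagrangian loses $\|G\|^2$ along the iteration and gains a multiple of $\|d\|^2$. The squared distance can pay for this gain, so a weighted sum of the two dissipates both residuals. The convergence proof then has three steps: 1) the sum decreases; 2) by telescoping, some cluster point is a KKT point; 3) centering the sum at that point gives convergence of the whole sequence.

This paper makes three contributions.
\begin{itemize}
\item We give a self-contained proof of the finite-gain convergence theorem from three elementary inequalities for one function (Lemma~\ref{lem:energy}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:rcml}).
\item With no further argument, the proof drops strong convexity and square summability, and it gives convergence to a single primal--dual pair.
\item We deduce the stopped stochastic bound of \citet[Theorem~5.7]{rcml} from the same lemma, with the stationarity residual added to the quantities it controls.
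\end{itemize}

\section{Related Work}
\label{sec:related_work}

The backbone is the gradient method of \citet{arrow} applied to the inequality augmented Lagrangian~\citep{rockafellar1976}. We group earlier analyses by their Lyapunov functions, because that choice determines how much work remains after the one-step estimate.

\paragraph{Squared distance and asymptotic arguments}
\citet{rcml} derive a perturbed recursion for the squared distance and apply the lemma of \citet{robbins}. They then bound increments, use a slow-variation lemma twice, and prove stationarity by contradiction on windows of iterations. For the continuous-time flow, \citet[Theorem~2]{dhingra} treat convex objectives with the squared distance and LaSalle's invariance principle, and \citet{ozaslan} obtain stability for multi-block problems. The closest recent analysis is that of \citet{bias}, who allow convex conic constraints and nonunique KKT points. They prove point convergence of the flow by LaSalle's principle, and of a stochastic iteration with constraint estimation by passing to limiting trajectories. Inside their invariance argument, they differentiate the Lagrangian on the zero-dissipation set to obtain $G=0$. Our proof can be read as building that observation into the Lyapunov function, where it applies at every iterate. The distance estimate~\eqref{eq:distance} below is the one used by \citet{rcml,bias}, and we reprove it. Our last step is the usual recentering argument for Fej\'er monotone sequences~\citep[Chapter~5]{bauschke}, which \citet{bias} also use.

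\paragraph{Quadratic functions with cross terms}
\citet{qu} couple the primal and dual errors in a quadratic form and prove exponential stability when the constraint matrix has full row rank. \citet{tang} and \citet{meng} extend this approach to nonlinear constraints in continuous and discrete time, assuming linearly independent active gradients. These results give rates, but their hypotheses force a unique multiplier and so do not cover the theorem considered here.

\paragraph{Lagrangian values in Lyapunov functions}
Including the value of the saddle function in a potential is an established device; see \citet{seung} for gradient descent--ascent and \citet{zhang} for linearly constrained nonconvex problems. \citet{cherukuri} replace a LaSalle argument by a strict Lyapunov function for projected saddle flows. Gradient methods for modified Lagrangians also have a classical literature~\citep{golshtein}. In particular, \citet{maistrovskii} proves convergence to a saddle point for convex programs under an adaptive stepsize rule. We know that paper only through its abstract and cannot exclude that a similar function appears in this literature. Accordingly, we claim no priority for convergence without strong convexity. Our contribution is the short direct argument for prescribed stepsizes and an arbitrary gain ratio.

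\section{Problem Statement and Preliminaries}
\label{sec:preliminaries}

\subsection{Convex-Affine Problem}

Let $A\in\R^{m\times n}$ and $b\in\R^m$, and consider
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n}\; f(x)\quad\mathrm{s.t.}\quad c(x):=Ax-b\le0 .
\end{equation}
The function $f$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex with $\mu\ge0$, where $\mu=0$ means ordinary convexity. The KKT set $\KKT$ consists of the pairs $z^\star=(x^\star,u^\star)$ with
\begin{equation}
\label{eq:kkt}
\nabla f(x^\star)+A^\top u^\star=0,\qquad u^\star\ge0,\qquad c(x^\star)\le0,\qquad \langle u^\star,c(x^\star)\rangle=0 .
\end{equation}
For such a pair, the convex function $f+\langle u^\star,c\rangle$ has zero gradient at $x^\star$, so
\begin{equation}
\label{eq:saddle}
f(x)+\langle u^\star,c(x)\rangle\ge f(x^\star)\qquad\text{for all }x\in\R^n .
\end{equation}

\subsection{Pressure, Residuals, and the Backbone}

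Fix a pressure scale $\rho>0$, written $\rho_0$ by \citet{rcml}, and a gain ratio $\theta>0$. At $z=(x,u)\in\R^n\times\R^m$, the pressure and the two residuals are
\[
\lambda:=[u+\rho c(x)]_+,\qquad d:=\lambda-u,\qquad G:=\nabla f(x)+A^\top\lambda ,
\]
where $[\,\cdot\,]_+$ is the coordinate-wise positive part. A subscript $k$ denotes evaluation at $z_k=(x_k,u_k)$. Given stepsizes $\alpha_k>0$, the backbone is $x_{k+1}=x_k-\alpha_kG_k$, $u_{k+1}=u_k+\theta\alpha_kd_k$, that is,
\begin{equation}
\label{eq:backbone}
z_{k+1}=z_k-\alpha_kF(z_k),\qquad F(z):=(G,-\theta d).
\end{equation}
The map $F$ is continuous. Since $d_i=\max\{\rho c_i(x),-u_i\}$, the equation $d=0$ expresses the last three conditions of~\eqref{eq:kkt}. It also gives $\lambda=u$, so that $G=0$ becomes the first. Hence
\begin{equation}
\label{eq:zeros}
F(z)=0\iff z\in\KKT .
\end{equation}
On pairs we use the inner product $\langle(x,u),(x',u')\rangle_\theta:=\langle x,x'\rangle+(\theta\rho)^{-1}\langle u,u'\rangle$ and its norm $\|\cdot\|_\theta$. In particular, $\|F(z)\|_\theta^2=\|G\|^2+\frac\theta\rho\|d\|^2$.

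\section{Methodology}
\label{sec:methodology}

The squared distance alone is not monotone, as an example of \citet{bias} shows. Take $f(x)=x^2/2$, $c(x)=x$, and $z^\star=(0,0)$. At $(0,u)$ with $u>0$, we have $d=0$ and $G=u$. A step of any size $\alpha>0$ leads to $(-\alpha u,u)$, which is farther from $z^\star$.

We therefore add the augmented Lagrangian to it. For $z^\star\in\KKT$, define the energy
\begin{equation}
\label{eq:energy}
W_{z^\star}(z):=\AL(z)-f(x^\star)+\theta\|z-z^\star\|_\theta^2,
\qquad
\AL(z):=f(x)+\frac{\|\lambda\|^2-\|u\|^2}{2\rho}.
\end{equation}
It is continuously differentiable, and its gradient with respect to $\langle\cdot,\cdot\rangle_\theta$ is
\begin{equation}
\label{eq:gradient}
\nabla W_{z^\star}(z)=(G,\theta d)+2\theta(z-z^\star).
\end{equation}
By~\eqref{eq:zeros}, both $W_{z^\star}$ and its gradient vanish at $z^\star$.

The weight $\theta$ in~\eqref{eq:energy} is chosen to reverse one sign. In the direction $-F$, the derivative of $\AL$ is $-\|G\|^2+\frac\theta\rho\|d\|^2$. We will see that the derivative of the distance term is at most $-\frac{2\theta}\rho\|d\|^2$. The total is then at most $-\|F\|_\theta^2$.

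\section{Theoretical Analysis}
\label{sec:theory}

Section~\ref{subsec:energy} proves three inequalities for the energy, and Section~\ref{subsec:convergence} deduces the convergence theorem. Section~\ref{subsec:stochastic} treats mini-batch feedback and is not needed for the main result.

\paragraph{Scope}
We work with problem~\eqref{eq:problem} and an arbitrary matrix $A$. Strong convexity is assumed only where stated. Throughout,
\[
M:=L+\rho\|A\|^2+3\theta .
\]

\subsection{Energy Inequalities}
\label{subsec:energy}

\begin{lemma}[Growth, smoothness, and descent]
\label{lem:energy}
Let $z^\star\in\KKT$ and $W=W_{z^\star}$. For all $z,h\in\R^n\times\R^m$,
\begin{align}
W(z)&\ge\tfrac\theta2\|z-z^\star\|_\theta^2, \label{eq:growth}\\
W(z+h)&\le W(z)+\langle\nabla W(z),h\rangle_\theta+\tfrac M2\|h\|_\theta^2, \label{eq:smooth}\\
\langle\nabla W(z),F(z)\rangle_\theta&\ge\|F(z)\|_\theta^2+2\theta\mu\|x-x^\star\|^2 . \label{eq:descent}
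\end{align}
\end{lemma}

\begin{proof}
\proofstep{(i) Growth}
Since $u^\star\ge0$ and $\lambda\ge u+\rho c(x)$, we have
$\|\lambda\|^2\ge2\langle u^\star,\lambda\rangle-\|u^\star\|^2\ge2\langle u^\star,u+\rho c(x)\rangle-\|u^\star\|^2$.
With~\eqref{eq:saddle}, this gives
\[
\AL(z)\ge f(x)+\langle u^\star,c(x)\rangle-\frac{\|u-u^\star\|^2}{2\rho}
\ge f(x^\star)-\frac\theta2\|z-z^\star\|_\theta^2 ,
\]
which is~\eqref{eq:growth}.

\proofstep{(ii) Smoothness}
This is the usual quadratic upper bound for a function with Lipschitz gradient; we compute the constant. Write $h=(v,w)$. The scalar inequality $[s+t]_+^2\le([s]_++t)^2$ and the $L$-smoothness of $f$ give
\[
\begin{aligned}
\AL(z+h)
&\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2+\frac{\|\lambda+w+\rho Av\|^2-\|u+w\|^2}{2\rho}\\
&=\AL(z)+\langle(G,\theta d),h\rangle_\theta+\tfrac L2\|v\|^2+\tfrac\rho2\|Av\|^2+\langle w,Av\rangle .
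\end{aligned}
\]
As $\langle w,Av\rangle\le\frac\theta2\|v\|^2+\frac{\|A\|^2}{2\theta}\|w\|^2$, the last three terms total at most $\frac12(L+\rho\|A\|^2+\theta)\|h\|_\theta^2$. The distance term of $W$ changes by $2\theta\langle z-z^\star,h\rangle_\theta+\theta\|h\|_\theta^2$, and~\eqref{eq:smooth} follows.

\proofstep{(iii) Descent}
The vector $r:=c(x)-d/\rho=\rho^{-1}\min\{u+\rho c(x),0\}$ satisfies $r\le0$ and $\langle\lambda,r\rangle=0$. Hence, by~\eqref{eq:kkt},
\[
\langle\lambda-u^\star,\,A(x-x^\star)-d/\rho\rangle
=\langle\lambda-u^\star,\,r-c(x^\star)\rangle
=-\langle\lambda,c(x^\star)\rangle-\langle u^\star,r\rangle\ge0 .
\]
Substituting $G=\nabla f(x)-\nabla f(x^\star)+A^\top(\lambda-u^\star)$ and $u=\lambda-d$, we obtain
\begin{equation}
\label{eq:distance}
\begin{aligned}
\langle z-z^\star,F(z)\rangle_\theta
&=\langle x-x^\star,G\rangle-\tfrac1\rho\langle u-u^\star,d\rangle\\
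&=\langle x-x^\star,\nabla f(x)-\nabla f(x^\star)\rangle
+\langle\lambda-u^\star,A(x-x^\star)-d/\rho\rangle+\tfrac1\rho\|d\|^2\\
&\ge\mu\|x-x^\star\|^2+\tfrac1\rho\|d\|^2 .
\end{aligned}
\end{equation}
Multiply by $2\theta$ and add $\langle(G,\theta d),F(z)\rangle_\theta=\|G\|^2-\frac\theta\rho\|d\|^2$. By~\eqref{eq:gradient}, the result is~\eqref{eq:descent}.
\end{proof}

\subsection{Finite-Gain Convergence}
\label{subsec:convergence}

\begin{theorem}[Convergence to a KKT point]
\label{thm:main}
Let $f$ be convex with an $L$-Lipschitz gradient, and let $\KKT\neq\emptyset$. If $\sum_k\alpha_k=\infty$ and $\limsup_k\alpha_k<2/M$, then from any initial point the iterates~\eqref{eq:backbone} converge to some $(\bar x,\bar u)\in\KKT$. Moreover, $G_k\to0$, $d_k\to0$, and $\lambda_k\to\bar u$.
\end{theorem}

\begin{proof}
\proofstep{Step 1: monotone energy}
Choose $\delta>0$ and $k_0$ such that $1-M\alpha_k/2\ge\delta$ for $k\ge k_0$. Taking $h=-\alpha_kF(z_k)$ in~\eqref{eq:smooth} and using~\eqref{eq:descent} gives
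\begin{equation}
\label{eq:monotone}
W_{z^\star}(z_{k+1})\le W_{z^\star}(z_k)-\delta\alpha_k\|F(z_k)\|_\theta^2
\qquad\text{for all }k\ge k_0\text{ and all }z^\star\in\KKT .
\end{equation}

\proofstep{Step 2: one KKT cluster point}
Fix any $z^\star\in\KKT$. By~\eqref{eq:monotone} and~\eqref{eq:growth}, the sequence $\{z_k\}$ is bounded and $\sum_k\alpha_k\|F(z_k)\|_\theta^2<\infty$. Since $\sum_k\alpha_k=\infty$, we have $\liminf_k\|F(z_k)\|_\theta=0$. Some subsequence therefore converges to a point $\bar z=(\bar x,\bar u)$ with $F(\bar z)=0$, and $\bar z\in\KKT$ by~\eqref{eq:zeros}.

\proofstep{Step 3: recentering}
Use~\eqref{eq:monotone} with $z^\star=\bar z$. The values $W_{\bar z}(z_k)$ are eventually nonincreasing and tend to $W_{\bar z}(\bar z)=0$ along the subsequence, so they tend to zero. By~\eqref{eq:growth}, $z_k\to\bar z$. The other limits follow by continuity.
\end{proof}

The theorem of \citet{rcml} is a special case, which we state with all of its hypotheses and conclusions.

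\begin{corollary}[Theorem 5.5 of \citealp{rcml}]
\label{cor:rcml}
Let $f$ be strongly convex with a Lipschitz gradient, let Slater's condition hold, and let $u_0\ge0$. Denote the solution of~\eqref{eq:problem} by $x^\star$ and its set of KKT multipliers by $\mathcal U^\star$. If $0<\alpha_k\le\bar\alpha$, $\theta\alpha_k\le1$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$, then
\[
x_k\to x^\star,\quad d_k\to0,\quad \nabla f(x_k)+A^\top\lambda_k\to0,\quad
\operatorname{dist}(u_k,\mathcal U^\star)\to0,\quad \operatorname{dist}(\lambda_k,\mathcal U^\star)\to0 .
\]
When $\mathcal U^\star=\{u^\star\}$, both $u_k$ and $\lambda_k$ converge to $u^\star$.
\end{corollary}

\begin{proof}
Under Slater's condition, the KKT conditions are necessary and sufficient for optimality in a convex program~\citep[Theorems~28.2 and~28.3]{rockafellar1970}. Thus $\KKT=\{x^\star\}\times\mathcal U^\star\ne\emptyset$. Square summability gives $\alpha_k\to0$, so Theorem~\ref{thm:main} applies, with $\bar x=x^\star$ and $\bar u\in\mathcal U^\star$.
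\end{proof}

\begin{remark}[A finite-time bound]
Inequality~\eqref{eq:smooth} at the base point $z^\star$ reads
\begin{equation}
\label{eq:upper}
W_{z^\star}(z)\le\tfrac M2\|z-z^\star\|_\theta^2 .
\end{equation}
For $\alpha_k\equiv1/M$, summing~\eqref{eq:monotone} with $\delta=1/2$ and $k_0=0$ therefore gives
$\min_{k<T}\|F(z_k)\|_\theta^2\le M^2\|z_0-z^\star\|_\theta^2/T$.
\end{remark}

\subsection{Stopped Bound under Mini-Batch Feedback}
\label{subsec:stochastic}

We now use the noise model of \citet{rcml}. The initial point, stepsizes, and batch sizes $B_k$ are deterministic, and $\mathcal F_k$ is the history before step $k$. The gradient error $\zeta_k$ and the constraint error $\varepsilon_k$ have conditional mean zero, with
\[
\E[\|\zeta_k\|^2\mid\mathcal F_k]\le\sigma_g^2/B_k,\qquad
\E[\|\varepsilon_k\|^2\mid\mathcal F_k]\le\sigma_c^2/B_k .
\]
With $\hat\lambda_k=[u_k+\rho(c(x_k)+\varepsilon_k)]_+$, the iteration is
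\[
x_{k+1}=x_k-\alpha_k\bigl(\nabla f(x_k)+\zeta_k+A^\top\hat\lambda_k\bigr),\qquad
u_{k+1}=u_k+\theta\alpha_k(\hat\lambda_k-u_k).
\]
The symbols $\lambda_k$, $d_k$, and $G_k$ still denote exact values at $z_k$. Fix $z^\star\in\KKT$ and $R>0$, and let $\tau_R$ be the first $k$ with $\|x_k-x^\star\|+\|u_k-u^\star\|>R$.

\begin{theorem}[Stopped bound including stationarity]
\label{thm:stochastic}
Let $\mu>0$. There are constants $K_1,\ldots,K_4$, depending only on $\mu$, $L$, $\|A\|$, $\rho$, $\theta$, and $R$, such that for every $T\ge1$,
\[
\begin{aligned}
&\sum_{k<T}\alpha_k\,\E\bigl[\ind_{\{k<\tau_R\}}\bigl(\|x_k-x^\star\|^2+\|d_k\|^2+\|G_k\|^2\bigr)\bigr]\\
&\qquad\le K_1\|z_0-z^\star\|_\theta^2+K_2\sum_{k<T}\alpha_k^2
+K_3\sum_{k<T}\alpha_k\frac{\rho\sigma_c}{\sqrt{B_k}}
+K_4\sum_{k<T}\alpha_k^2\frac{\sigma_g^2+\rho^2\sigma_c^2}{B_k}.
\end{aligned}
\]
\end{theorem}

\begin{proof}
\proofstep{Step 1: bounds before stopping}
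Write $W=W_{z^\star}$. Take $h=-\nabla W(z)/M$ in~\eqref{eq:smooth}. Then $W\ge0$ and~\eqref{eq:upper} give $\|\nabla W(z)\|_\theta^2\le2MW(z)\le M^2\|z-z^\star\|_\theta^2$. Also, $\|F\|_\theta\le\|\nabla W\|_\theta$ by~\eqref{eq:descent}. On $\{k<\tau_R\}$, both norms at $z_k$ are thus at most $D:=MR\max\{1,(\theta\rho)^{-1/2}\}$.

\proofstep{Step 2: conditional descent}
Let $p_k=\hat\lambda_k-\lambda_k$, so that $\|p_k\|\le\rho\|\varepsilon_k\|$ and
\[
z_{k+1}-z_k=-\alpha_k\bigl[F(z_k)+(\zeta_k,0)+(A^\top p_k,-\theta p_k)\bigr].
\]
The second vector in brackets is conditionally centered. The third has $\theta$-norm at most $a\rho\|\varepsilon_k\|$, where $a:=(\|A\|^2+\theta/\rho)^{1/2}$. On $\{k<\tau_R\}\in\mathcal F_k$, inequalities~\eqref{eq:smooth} and~\eqref{eq:descent} give
\[
\begin{aligned}
\E[W(z_{k+1})\mid\mathcal F_k]-W(z_k)\le{}&
-\alpha_k\bigl(\|G_k\|^2+\tfrac\theta\rho\|d_k\|^2+2\theta\mu\|x_k-x^\star\|^2\bigr)\\
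&+\alpha_kDa\frac{\rho\sigma_c}{\sqrt{B_k}}
+\frac{3M}2\alpha_k^2\Bigl(D^2+\frac{\sigma_g^2+a^2\rho^2\sigma_c^2}{B_k}\Bigr).
\end{aligned}
\]

\proofstep{Step 3: summation}
Multiply by $\ind_{\{k<\tau_R\}}$, take expectations, and sum over $k<T$. The left side telescopes to $\E W(z_{T\wedge\tau_R})-W(z_0)$, which is at least $-\frac M2\|z_0-z^\star\|_\theta^2$. Rearranging and dividing by $\min\{1,\theta/\rho,2\theta\mu\}$ proves the claim.
\end{proof}

Dropping $\|G_k\|^2$ and dividing by $\sum_{k<T}\alpha_k$ recovers Theorem~5.7 of \citet{rcml}, including its special case $\alpha_k=T^{-1/2}$, $B_k\equiv B$.

\subsection{Summary of the Simplification}
\label{subsec:summary}

The original proof and ours share the identification~\eqref{eq:zeros} and the distance estimate~\eqref{eq:distance}. Table~\ref{tab:comparison} lists what each needs beyond them. The two bounds \eqref{eq:growth} and~\eqref{eq:smooth} are the price of including the augmented Lagrangian. In return, the analysis of sequences reduces to monotonicity and the Bolzano--Weierstrass theorem. Compared with the route of \citet{dhingra} and \citet{bias}, there is no invariant set to identify and no passage between a flow and its discretization.

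\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Corollary~\ref{cor:rcml}.}
\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
\toprule
\textbf{Task} & \textbf{\citet{rcml}} & \textbf{This paper}\\
\midrule
Boundedness & Growth bound on $G_k$ and the Robbins--Siegmund lemma & Monotone energy\\
$x_k\to x^\star$, $d_k\to0$ & Increment bounds and a slow-variation lemma, used twice & One cluster point and recentering\\
$G_k\to0$ & A further increment bound and a window argument & Continuity\\
Multipliers & Identification of every cluster point & Contained in $z_k\to\bar z$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The RCML backbone is a descent method for the augmented Lagrangian plus a weighted squared distance to any KKT point. This fact gives the finite-gain convergence theorem under weaker assumptions, as well as the stopped stochastic bound. The analysis has two limitations. First, the threshold $2/M$ is only sufficient, and its global validity relies on the constraints being affine. Second, the stochastic bound keeps a noise floor at fixed batch size, in line with the equilibrium bias exhibited by \citet{bias}. It would be useful to know whether the same energy also shortens their analysis of recursive constraint estimation.

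\begin{thebibliography}{99}

\bibitem[Arrow et~al.(1958)]{arrow}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa.
\emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem[Bauschke and Combettes(2017)]{bauschke}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem[Cherukuri et~al.(2016)]{cherukuri}
A.~Cherukuri, E.~Mallada, S.~Low, and J.~Cort\'es.
The role of convexity on saddle-point dynamics: Lyapunov function and robustness. arXiv:1608.08586, 2016.

\bibitem[Dhingra et~al.(2019)]{dhingra}
N.~K. Dhingra, S.~Z. Khong, and M.~R. Jovanovi\'c.
The proximal augmented Lagrangian method for nonsmooth composite optimization.
\emph{IEEE Transactions on Automatic Control}, 64(7), 2019. arXiv:1610.04514.

\bibitem[Golshtein and Tretyakov(1996)]{golshtein}
E.~G. Golshtein and N.~V. Tretyakov.
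\emph{Modified Lagrangians and Monotone Maps in Optimization}. Wiley, 1996.

\bibitem[Liu et~al.(2026a)]{rcml}
K.~Liu, J.~Hu, Z.~Qu, E.~H. Yan, L.~Yang, and M.~Zhang.
Residual-controlled multiplier learning for stochastic constrained decision-making. arXiv:2606.07088, 2026a.

\bibitem[Liu et~al.(2026b)]{bias}
K.~Liu, M.~Chen, S.~Xiong, Y.~Xia, and Z.~Sun.
Equilibrium bias and convergence in augmented primal--dual dynamics with sampled constraints. arXiv:2609.13925, 2026b.

\bibitem[Maistrovskii(1979)]{maistrovskii}
G.~D. Maistrovskii.
A gradient method for the modified Lagrange function.
\emph{USSR Computational Mathematics and Mathematical Physics}, 19(1):57--71, 1979.

\bibitem[Meng and Li(2020)]{meng}
M.~Meng and X.~Li.
Aug-PDG: Linear convergence of convex optimization with inequality constraints. arXiv:2011.08569, 2020.

\bibitem[Ozaslan et~al.(2024)]{ozaslan}
I.~K. Ozaslan, P.~Patrinos, and M.~R. Jovanovi\'c.
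Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems. arXiv:2408.15969, 2024.

\bibitem[Qu and Li(2019)]{qu}
G.~Qu and N.~Li.
On the exponential stability of primal-dual gradient dynamics.
\emph{IEEE Control Systems Letters}, 3(1), 2019. arXiv:1803.01825.

\bibitem[Robbins and Siegmund(1971)]{robbins}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Rockafellar(1976)]{rockafellar1976}
R.~T. Rockafellar.
Augmented Lagrangians and applications of the proximal point algorithm in convex programming.
\emph{Mathematics of Operations Research}, 1(2):97--116, 1976.

\bibitem[Seung(2019)]{seung}
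H.~S. Seung.
Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536, 2019.

\bibitem[Tang et~al.(2020)]{tang}
Y.~Tang, G.~Qu, and N.~Li.
Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization.
\emph{Systems \& Control Letters}, 144, 2020. arXiv:1903.09580.

\bibitem[Zhang and Luo(2020)]{zhang}
J.~Zhang and Z.-Q. Luo.
A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization.
\emph{SIAM Journal on Optimization}, 30(3), 2020.

\end{thebibliography}
\end{document}
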